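# A short proof of the entropy increase theorem for observational entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the entropy increase theorem of Schindler, Strasberg, Galke, Winter and Jabbour. As in that theorem, the setting is an isolated quantum system with nondegenerate energies and energy gaps, in any initial state, viewed by a POVM with $m<\infty$ outcomes. We show that the infinite-time average of the measured relative entropy to the time-averaged state is at most $\log(1+\sqrt{m/d_2})$, where $d_2$ is the effective dimension, and is never more than one bit. This implies the original bound for all values of the parameters. The proof uses a second moment, a trace inequality and the concavity of the logarithm. It needs neither a trace distance equilibration theorem nor a continuity bound for entropy.

## I. Introduction

An isolated quantum system keeps its von Neumann entropy forever, so a second law for such a system must concern some coarser entropy. Von Neumann [2] proposed an entropy based on measurement outcomes, which has since been developed under the name of observational entropy (OE) [3]. Schindler, Strasberg, Galke, Winter and Jabbour [1] extended OE to include a maximum entropy prior $\tau$, and gave conditions under which it stays near its maximum at most times.

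Reference [1] does not label a main theorem. We take it to be the entropy increase theorem for isolated quantum systems (Sec. VII and Proofs 7–8 there). For nondegenerate energies and energy gaps, and a measurement $M$ with $m$ outcomes, it states that

$$
\overline{D_M(\rho\,\|\,\bar\rho)}\;\le\;\epsilon\log m+g(\epsilon),\qquad \epsilon=\frac{m}{4\sqrt{d_2}}, \tag{1}
$$

where $g(\epsilon)=(1+\epsilon)\log(1+\epsilon)-\epsilon\log\epsilon$. The remaining notation is defined below.

The proof in [1] passes through the trace distance. The variance estimate of equilibration theory [4–6] leads to Short's bound on the average distinguishability [6, Cor. 1]. The left side of (1) is then rewritten as a difference of Shannon entropies, and a Fannes-type continuity theorem [7] is applied. Finally, the time average is moved inside $g$ by concavity and monotonicity. The closest other result, due to Meier *et al.* [8], takes the same route with a sharper distinguishability bound.

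Here we keep only the first of these steps, which takes two lines to derive. Relative entropy is controlled directly by a second moment, and that moment can be summed over outcomes with one projector. The resulting proof is self-contained and gives a stronger bound.

Section II explains the idea and its origins. Section III states the theorem and Sec. IV collects some consequences. Section V concludes and discusses related work. All proofs are in the Appendix, where Proofs 1 and 2 together establish (1).

*Notation and conventions.* The Hamiltonian is $H=\sum_j E_j|j\rangle\langle j|$, with a finite or countable orthonormal eigenbasis. We assume throughout that **energies and energy gaps are nondegenerate**: the numbers $E_j-E_k$, for ordered pairs $j\ne k$, are nonzero and all different.

The state is $\rho(t)=e^{-iHt}\rho(0)e^{iHt}$, pure or mixed, and $\rho_{jk}=\langle j|\rho(0)|k\rangle$. A bar denotes the average over $[-T/2,T/2]$ in the limit $T\to\infty$. The time-averaged state and its effective dimension are

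$$
\bar\rho=\sum_j w_j|j\rangle\langle j|,\qquad w_j=\rho_{jj},\qquad d_2=\Big(\sum_j w_j^2\Big)^{-1}.
$$

A measurement is a POVM $M=(M_x)_{x=1}^m$ with $m<\infty$. Its outcome probabilities are $p_x(t)=\operatorname{Tr}M_x\rho(t)$, with averages $\bar p_x=\operatorname{Tr}M_x\bar\rho$. The measured relative entropy and the OE are

$$
D_M(\rho\,\|\,\tau)=\sum_x p_x\log\frac{p_x}{\operatorname{Tr}M_x\tau},\qquad
S_M^\tau(\rho)=S(\tau)-D_M(\rho\,\|\,\tau),
$$

where $S$ is the von Neumann entropy. Logarithms are natural, and $0\log0=0$.

## II. Informational motivation

The left side of (1) is the mutual information between the measurement outcome and the time at which the measurement is made. Mark *et al.* [9] studied this quantity for fine measurements of many-body systems and found a universal value of about $0.61$ bits.

A standard way to bound a mutual information is to move the averages inside the logarithm. In the present case this gives

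$$
\overline{D_M(\rho\,\|\,\bar\rho)}\;\le\;\log\sum_x\frac{\overline{p_x^2}}{\bar p_x}. \tag{2}
$$

Dall'Arno [10, Thm. 3] used this step to show that an ensemble forming a 2-design carries at most one bit of accessible information.

The obstacle to using (2) is the denominator. The usual variance bound $\|M_x\|^2/d_2$ [6] is of no use after division by an arbitrarily small $\bar p_x$. We therefore stop the usual calculation earlier, at the bound $\operatorname{Tr}A_x^2$, where

$$
A_x=\bar\rho^{1/2}M_x\,\bar\rho^{1/2}\ge0,\qquad \operatorname{Tr}A_x=\bar p_x,\qquad \sum_xA_x=\bar\rho. \tag{3}
$$

Since $\operatorname{Tr}A_x^2\le\|A_x\|\,\bar p_x$, the denominator cancels. What remains is a sum of $m$ largest eigenvalues, one from each $A_x$, and it cannot exceed the weight of $\bar\rho$ on an $m$-dimensional subspace.

The variance estimate is due to [4–6], the step (2) is standard, and the maximal weight on a subspace is given by Ky Fan's principle [11]. The contribution here is the cancellation and summation that join them.

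## III. Second laws

### 1. Main bound

Let $K_m$ be the sum of the $m$ largest populations $w_j$, or of all of them if there are fewer than $m$.

**Theorem.** *Let $H$ have nondegenerate energies and energy gaps. For every initial state and every POVM with $m<\infty$ outcomes,*

$$
\overline{D_M(\rho\,\|\,\bar\rho)}\;\le\;\log(1+K_m)\;\le\;\log\!\Big(1+\sqrt{m/d_2}\Big). \tag{4}
$$

*In particular, (1) holds.*

The inequalities (4) are shown in Proof 1. For $m=1$ the left side of (1) vanishes. For $m\ge2$ and every value of $d_2$, one has (see Proof 2)

$$
\log\!\Big(1+\sqrt{m/d_2}\Big)\;\le\;\epsilon\log m+g(\epsilon). \tag{5}
$$

### 2. Entropy increase

Let $\tau$ be a fixed prior with $S(\tau)<\infty$. The decomposition used in [1] turns (4) into a bound on the mean distance of OE from its maximum (see Proof 3):

$$
S(\tau)-\overline{S_M^\tau(\rho)}\;\le\;\log(1+K_m)+D_M(\bar\rho\,\|\,\tau). \tag{6}
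$$

The last term measures how well the prior matches the time-averaged state, as seen by $M$. It vanishes for $\tau=\bar\rho$. For other priors it must be controlled by a separate assumption, such as eigenstate thermalization, exactly as in [1].

## IV. Special cases and limits

The following statements are not needed for (1). They hold under the hypotheses of the Theorem.

1. *Fine measurements.* Since $K_m\le1$, the left side of (4) is at most $\log2$, however many outcomes there are.

2. *Few occupied levels.* Keeping a term that is dropped in the main proof gives (see Proof 4)
$$
\overline{D_M(\rho\,\|\,\bar\rho)}\le\log\!\big(1+K_m-d_2^{-1}\big)\le S(\bar\rho). \tag{7}
$$
The bound by $S(\bar\rho)$ appears in [1], where it needs no assumption on the gaps. When the gaps are nondegenerate, (7) covers the regimes of few and of many occupied levels in one formula.

3. *Fluctuations.* Let $\Pr$ denote the fraction of times in $[-T/2,T/2]$, with $\limsup$ as $T\to\infty$. For $\delta>0$ (see Proof 4),
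$$
\Pr\big[D_M(\rho\,\|\,\bar\rho)\ge\delta\big]\le\frac{K_m}{e^\delta-1}. \tag{8}
$$
Tail bounds with this dependence on $\delta$ are known for subsystem entropies [12].

4. *Tightness.* For every odd $m\ge3$ there are examples, including ones with $m/d_2$ arbitrarily small, for which (see Proof 5)
$$
\overline{D_M(\rho\,\|\,\bar\rho)}\ge\tfrac14\sqrt{m/d_2}. \tag{9}
$$
So as a general bound for $m\le d_2$, (4) has the right order in $m/d_2$.

## V. Conclusions

The entropy increase theorem of [1] follows from three elementary estimates. The logarithmic factors in (1) come from the detour through trace distance, and they disappear with it.

Meier *et al.* [8] bound the mean absolute deviation of the Shannon entropy of the outcomes. At infinite times their result bounds the left side of (1) by $\eta\log(m-1)+h(\eta)$, where $\eta=\frac12\sqrt{m/d_2}<\frac12$ and $h$ is the binary entropy. The right side of (4) is $\log(1+2\eta)$, which is at most $h(\eta)$, because the difference $h(\eta)-\log(1+2\eta)$ is concave on $[0,\frac12]$ and vanishes at both ends. Their results on absolute deviations, finite times and degenerate spectra are not reproved here.

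Two more recent works take other approaches. Varizi, Jonathan and de Oliveira [13] show that differentiable functions of expectation values equilibrate, with constants set by derivatives. For entropy, those derivatives diverge as a probability tends to zero. Correia, Varizi and Carvalho [14] obtain trace distance bounds for general channels, which would again need a continuity theorem to give (1).

Like (1), our result says nothing about how long equilibration takes, or about the size of $D_M(\bar\rho\,\|\,\tau)$ for a thermal prior.

## Appendix: Proofs

The proofs are written for finite dimension. Proof 6 shows that they also apply to a countable eigenbasis.

**Proof 1 [of Eq. (4)].** Take $A_x$ as in (3).

*Second moment.* In the energy basis,

$$
p_x(t)=\bar p_x+\sum_{j\ne k}\rho_{jk}\,(M_x)_{kj}\,e^{-i(E_j-E_k)t}.
$$

The frequencies are nonzero and distinct, so all cross terms in $|p_x|^2$ average to zero. Positivity of $\rho(0)$ gives $|\rho_{jk}|^2\le w_jw_k$, and by definition $|(A_x)_{kj}|^2=w_jw_k|(M_x)_{kj}|^2$. Hence

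$$
\overline{p_x^2}-\bar p_x^{\,2}=\sum_{j\ne k}|\rho_{jk}|^2\,|(M_x)_{kj}|^2\le\sum_{j\ne k}|(A_x)_{kj}|^2\le\operatorname{Tr}A_x^2. \tag{A1}
$$

If $\bar p_x=0$, then $A_x=0$, so every coefficient of $p_x(t)$ vanishes. We omit such outcomes from now on.

*Sum over outcomes.* For each $x$, choose an eigenvector of $A_x$ with the largest eigenvalue $\|A_x\|$. Let $P$ project onto the span of these at most $m$ vectors. Since $A_x\ge0$, we have $\|A_x\|\le\operatorname{Tr}PA_x$, and so

$$
\sum_x\frac{\operatorname{Tr}A_x^2}{\bar p_x}\le\sum_x\|A_x\|\le\sum_x\operatorname{Tr}PA_x=\sum_jw_jP_{jj}\le K_m. \tag{A2}
$$

The last step holds because $0\le P_{jj}\le1$ and $\sum_jP_{jj}\le m$.

*Concavity.* Apply Jensen's inequality over outcomes and then over time, and insert (A1) and (A2):

$$
\overline{\sum_xp_x\log\frac{p_x}{\bar p_x}}\;\le\;\overline{\log\sum_x\frac{p_x^2}{\bar p_x}}\;\le\;\log\sum_x\frac{\overline{p_x^2}}{\bar p_x}\;\le\;\log(1+K_m). \tag{A3}
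$$

Finally, $K_m\le(m\sum_jw_j^2)^{1/2}=\sqrt{m/d_2}$ by Cauchy–Schwarz. ∎

**Proof 2 [of Eq. (5)].** For $m\ge2$ we have $\sqrt{m/d_2}=4\epsilon/\sqrt m\le3\epsilon$. From $\log4\ge1$ and $\log y\ge1-1/y$,

$$
\log\frac{m(1+\epsilon)}{\epsilon}\ge\log4+\log\frac{1+\epsilon}{2\epsilon}\ge\frac{2}{1+\epsilon}.
$$

Using also $y\ge\log(1+y)$,

$$
\epsilon\log m+g(\epsilon)=\log(1+\epsilon)+\epsilon\log\frac{m(1+\epsilon)}{\epsilon}\ge\log(1+\epsilon)+\frac{2\epsilon}{1+\epsilon}\ge\log(1+3\epsilon).\qquad∎
$$

**Proof 3 [of Eq. (6)].** Let $q_x=\operatorname{Tr}M_x\tau$. If $q_x=0$ for some $x$ with $\bar p_x>0$, the right side of (6) is infinite. Otherwise,

$$
D_M(\rho\,\|\,\tau)=D_M(\rho\,\|\,\bar\rho)+\sum_xp_x\log\frac{\bar p_x}{q_x}.
$$

The last sum is linear in $p$, so its time average is $D_M(\bar\rho\,\|\,\tau)$. Now apply (4). ∎

**Proof 4 [of Eqs. (7), (8)].** The last step of (A1) added the diagonal terms $\sum_j(A_x)_{jj}^2$. Since $\sum_x(A_x)_{jj}=w_j$ and $\sum_x\bar p_x=1$, Cauchy–Schwarz gives

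$$
\sum_x\frac{(A_x)_{jj}^2}{\bar p_x}\ge w_j^2.
$$

Summing over $j$ shows that $K_m$ in (A3) may be replaced by $K_m-d_2^{-1}$. Next, $1+K_m-d_2^{-1}\le2-d_2^{-1}\le d_2$. By concavity, $\log d_2=-\log\sum_jw_j^2\le S(\bar\rho)$. This proves (7).

For (8), let $f(t)=\sum_xp_x(t)^2/\bar p_x-1$. Jensen's inequality over outcomes gives $f\ge e^{D_M(\rho\|\bar\rho)}-1\ge0$ at each time. By (A1) and (A2), $\bar f\le K_m$. Markov's inequality gives (8). ∎

**Proof 5 [of Eq. (9)].** Let $m=2k+1$ and $0<u<1$. Take $2k+n$ levels with $E_j=2^j$, which have nondegenerate gaps, and the initial state

$$
|\psi\rangle=\sqrt{\frac{u}{2k}}\sum_{j\le2k}|j\rangle+\sqrt{\frac{1-u}{n}}\sum_{j>2k}|j\rangle.
$$

Let $M$ consist of the projectors onto $(|2l-1\rangle\pm|2l\rangle)/\sqrt2$ for $l=1,\dots,k$, and the projector onto the other $n$ levels. The last outcome has constant probability. The others have $p_{l,\pm}=\frac{u}{2k}(1\pm\cos\nu_lt)$, with $\nu_l=E_{2l}-E_{2l-1}$. Therefore

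$$
\overline{D_M(\rho\,\|\,\bar\rho)}=\frac{u}{2\pi}\int_{-\pi}^{\pi}(1+\cos\theta)\log(1+\cos\theta)\,d\theta=u\,(1-\log2).
$$

Here the mean of $\log(1+\cos\theta)$ is $-\log2$, and the mean of $\cos\theta\,\log(1+\cos\theta)$ is $1$ by integration by parts.

Also $d_2^{-1}=u^2/2k+(1-u)^2/n$, so $\sqrt{m/d_2}\to u\sqrt{m/(m-1)}$ as $n\to\infty$. Since $(1-\log2)\sqrt{2/3}>\frac14$, (9) holds for large $n$. Taking $u$ small makes $m/d_2$ arbitrarily small. ∎

**Proof 6 [existence of averages, and countable dimension].** Let $Q_n$ project onto the first $n$ energy eigenstates. Then $Q_n\rho(0)Q_n\to\rho(0)$ in trace norm. Since $Q_n$ commutes with the evolution, the trigonometric polynomials $\operatorname{Tr}M_xQ_n\rho(t)Q_n$ converge to $p_x(t)$ uniformly in $t$.

Thus $\bar p_x$ and $\overline{p_x^2}$ are the limits of their truncated values, (A1) holds with infinite sums, and $\bar p_x=0$ still forces $p_x\equiv0$. Each $A_x$ is positive and trace class, so it has an eigenvector with eigenvalue $\|A_x\|$, as (A2) requires.

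In any dimension, the functions of $p$ averaged in (A3) are continuous on the simplex of retained outcomes. They are therefore uniform limits of polynomials in $p$. As functions of time they are then uniform limits of trigonometric polynomials, so their averages exist. ∎
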